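# The radius of continuous metric subregularity for linear inequality systems

Claude

*Autonomous unpublished manuscript*

**Abstract**
Camacho, Cánovas, López and Parra (2023) computed the radius of robust metric subregularity of a finite linear inequality system, and asked for a point-based formula for the radius of the stronger property of continuous metric subregularity. For an arbitrary norm, we express the latter radius as an inf–sup in the nominal data, with the infimum ranging over a continuum. We then prove that it cannot in general be obtained from the data by finitely many arithmetic operations, radicals, comparisons, and linear or convex quadratic programs. For the supremum norm, with the dimension allowed to vary, the positive radii of rational systems are exactly the positive algebraic numbers. In the Euclidean plane, a system of six integer inequalities has a radius which is not expressible by radicals. In contrast, the radius has an explicit finite formula when continuity is required for every norm.

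**Keywords** Radius theorems · Metric subregularity · Linear inequality systems · End set · Algebraic numbers

**Mathematics Subject Classification** 90C31 · 49J53 · 15A39 · 14P10

## 1 Introduction

This paper studies how far a linear inequality system can be perturbed before its modulus of metric subregularity starts to jump. We adopt the framework of Camacho, Cánovas, López and Parra [4] and consider systems

$$\{a_t'x\le b_t,\ t\in T=\{1,\dots,m\}\},$$

where $a_t$ is the $t$-th column of $a\in\mathbb R^{n\times m}$ and the prime denotes transposition. The space $\mathbb R^n$ carries a norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$ and dual distance $d_*$. Right-hand sides are measured in the supremum norm, and $\|a\|:=\max_t\|a_t\|_*$.

Fix a nominal system $(\bar a,\bar b)$ and a feasible point $\bar x$. A perturbed matrix $a$ is accompanied by the right-hand side $b=\bar b+(a-\bar a)'\bar x$, which preserves the slacks at $\bar x$. The *subregularity modulus* $\mathcal S(a)$ is the infimum of the constants $\kappa\ge0$ such that

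$$d\big(x,\{y\mid a'y\le b\}\big)\le\kappa\max_{t\in T}[a_t'x-b_t]_+\quad\text{for all $x$ near $\bar x$}.$$

The system is *robustly subregular* at $a$ if $\mathcal S$ is bounded around $a$, and *continuously subregular* at $a$ if $\mathcal S$ is continuous at $a$. The radii $\operatorname{rad}_{\rm rob}(\bar a)$ and $\operatorname{rad}_{\rm cont}(\bar a)$ are the distances from $\bar a$ to the sets where these properties fail. Inactive constraints do not affect $\mathcal S$, so we discard them. *Throughout the paper all constraints are active at $\bar x$, and $m\ge1$.*

The radius theorem of [4] reads

$$\operatorname{rad}_{\rm rob}(\bar a)=d_*\big(0_n,\operatorname{bd}\operatorname{conv}\{\bar a_t,\ t\in T\}\big).\tag{1}$$

It gives an upper bound on $\operatorname{rad}_{\rm cont}(\bar a)$, which is shown to be strict in [4, Example 4]. Finding a *point-based* formula for $\operatorname{rad}_{\rm cont}(\bar a)$, that is, one written in the nominal data alone, is left open in [4, Sect. 6]. We show that the answer depends on which operations are admitted.

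- If optimization over a continuum of auxiliary parameters is admitted, there is a formula valid for every system and every norm (Theorem 3). Setting some of its parameters to zero gives the radius (1). It is not a closed form.
- If only the finite operations which suffice for (1) are admitted, even together with radicals, there is no general formula for the supremum norm or for the Euclidean norm (Definition 2 and Corollary 1). Our main result, Theorem 6, shows that every positive algebraic number of degree $N$ is the radius of a rational system in $\mathbb R^{2N+3}$ with the supremum norm. For such systems, (1) is always rational. Theorem 7 gives a Euclidean radius not expressible by radicals.
- A finite formula in the style of (1) does hold for the radius of continuity with respect to all norms (Theorem 4). For $m\ge n$ it leads to a lower bound on $\operatorname{rad}_{\rm cont}$ which is exact under a point-based condition (Theorem 5).

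Radius theorems for metric regularity go back to [8]. For subregularity and error bounds under several classes of perturbations, see [9, 13]. Among more recent works, [3] treats calmness moduli of smooth convex systems under right-hand side perturbations, and [11] computes a radius for the linear independence constraint qualification. To our knowledge, the radius of continuous subregularity has not been determined since [4].

Two of our methods have clear antecedents. The use of Galois theory to exclude formulae for geometric optimization problems follows Bajaj [1]. Theorem 6 is in the spirit of the universality theorem for nested polytopes of Shitov [15] and of Dobbins, Holmsen and Miltzow [7]. From [7] we borrow the idea of encoding arithmetic by points which slide on segments while their convex hull covers prescribed points. That theorem does not apply directly here, because one fixed norm determines both the body to be covered and the admissible displacements, and their size is the unknown.

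Section 2 gathers the known results that we need. Section 3 analyzes the jumps of $\mathcal S$, and Sect. 4 contains the formulae for the radii. Section 5 studies the values taken by $\operatorname{rad}_{\rm cont}$ on rational data. We close with a summary and some open questions.

## 2 Preliminaries

We write conv, cone and bd for the convex hull, the convex conical hull and the boundary, and $u^+,u^-$ for the positive and negative parts of a vector. We agree that $d_*(0_n,\emptyset)=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$. For $D\subset T$ put

$$C_D(a):=\operatorname{conv}\{a_t,\ t\in D\},\qquad h_D(a):=d_*(0_n,C_D(a)),\qquad C(a):=C_T(a).$$

For $D\neq\emptyset$, the function $h_D$ is 1-Lipschitz. The *end set* [12] of $C(a)$ is

$$E(a):=\{u\in C(a)\mid \mu u\notin C(a)\text{ for all }\mu>1\}.$$

Following [5, 6], let $\mathcal D_a$ be the family of sets $\{t\mid a_t'x=1\}$, where $a_t'x\le1$ for all $t$. Let $\mathcal D_a^0$ be the family of sets $\{t\mid a_t'd=0\}$, where $d\ne0_n$ and $a_t'd\le0$ for all $t$. Define

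$$Z(a):=\bigcup_{D\in\mathcal D_a^0}C_D(a),\qquad h(a):=d_*(0_n,E(a)),\qquad s(a):=d_*(0_n,Z(a)).$$

Thus $Z(a)$ consists of the points of $C(a)$ lying on a supporting hyperplane through the origin.

**Theorem 1** ([4, Theorems 1–5]; part (i) comes from [6, 14]) *For every $a\in\mathbb R^{n\times m}$:*

(i) *$E(a)=\bigcup_{D\in\mathcal D_a}C_D(a)$ and $\mathcal S(a)=1/h(a)$.*

(ii) *The Painlevé–Kuratowski lower and upper limits of $E$ at $a$ are $E(a)$ and $E(a)\cup Z(a)$.*

(iii) *The lower and upper limits of $\mathcal S$ at $a$ are $\mathcal S(a)$ and $1/\min\{h(a),s(a)\}$.*

(iv) *Robust subregularity fails at $a$ if and only if $0_n\in\operatorname{bd}C(a)$, that is, $0_n\in Z(a)$.*

In particular, $E(a)$ is compact and $h(a)>0$. A point $u\in C(a)$ belongs to $E(a)$ exactly when some $x$ satisfies $a_t'x\le1=u'x$ for all $t$. By (iii),

$$\operatorname{rad}_{\rm cont}(\bar a)=d(\bar a,\Delta),\qquad\text{where }\Delta:=\{a\mid s(a)<h(a)\}.\tag{2}$$

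The set $\Delta$ contains the zero matrix and is invariant under positive scaling, so $\operatorname{rad}_{\rm cont}$ is finite and positively homogeneous. Since $E(\bar a)\subset\operatorname{bd}C(\bar a)$, formula (1) gives

$$\operatorname{rad}_{\rm cont}(\bar a)\le\operatorname{rad}_{\rm rob}(\bar a)\le h(\bar a).\tag{3}$$

**Remark 1** Suppose that $u\in\operatorname{cone}\{a_t,\ t\in T\}$, that $\|u\|_*=u'x=1$, and that $a_t'x\le\rho$ for all $t$. Then $h(a)\le\rho$. Indeed, the last point $\mu u$ of $C(a)$ on the ray of $u$ belongs to $E(a)$, and $\mu=\mu u'x\le\rho$.

## 3 On the jumps of the subregularity modulus

### 3.1 Lipschitz behavior inside the radius

The first result gives a quantitative meaning to $\operatorname{rad}_{\rm cont}$. Inside this radius, $\mathcal S$ obeys the perturbation estimate familiar from metric regularity.

**Theorem 2** *For $r>0$, one has $r\le\operatorname{rad}_{\rm cont}(\bar a)$ if and only if $1/\mathcal S$ is finite and 1-Lipschitz on $\{a\mid\|a-\bar a\|<r\}$. Moreover,*

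$$\max_{\|a-\bar a\|\le r}\mathcal S(a)=\frac{\mathcal S(\bar a)}{1-r\,\mathcal S(\bar a)}\qquad\text{for }0\le r<\operatorname{rad}_{\rm cont}(\bar a).$$

*Proof* The 'if' part is clear. Conversely, let $r\le\operatorname{rad}_{\rm cont}(\bar a)$. The open ball misses the zero matrix, so on this ball $h$ is a finite continuous selection of the finitely many functions $h_D$. We use the standard argument for such selections (cf. [10]). Fix $a^0$ in the ball. By continuity, if $a$ is close enough to $a^0$, then $h(a)=h_D(a)$ implies $h(a^0)=h_D(a^0)$. Hence $|h(a)-h(a^0)|\le\|a-a^0\|$ near $a^0$. This bounds the Dini derivatives of $h$ along every segment, and the Lipschitz estimate follows.

That estimate gives '$\le$' in the displayed formula. For '$\ge$', take $u\in E(\bar a)$ with $\|u\|_*=h(\bar a)$, and $x$ with $\bar a_t'x\le1=u'x$ for all $t$. By (3), $\theta:=r/h(\bar a)<1$. Put $a_t:=\bar a_t-\theta u$. The vector $x/(1-\theta)$ shows that $(1-\theta)u\in E(a)$. Thus $\|a-\bar a\|=r$ and $h(a)\le h(\bar a)-r$. □

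### 3.2 Continuity for every norm

Condition (2) combines a combinatorial degeneracy with a comparison of distances. The next property isolates the degeneracy.

**Definition 1** Continuous subregularity is *intrinsic* at $a$ if it holds at $a$ for every norm on $\mathbb R^n$. We denote by $\operatorname{rad}_{\rm intr}(\bar a)$ the distance, in the given norm, from $\bar a$ to the set where this fails.

The implication (iii)$\Rightarrow$(i) below is [4, Corollary 1].

**Proposition 1** *The following are equivalent:* (i) *continuous subregularity is intrinsic at $a$;* (ii) *$Z(a)\subset E(a)$;* (iii) *$E$ is continuous at $a$.*

*Proof* By Theorem 1, only (i)$\Rightarrow$(ii) needs proof. Let $u\in Z(a)\setminus E(a)$. If $0_n\in C(a)$, then $0_n\in Z(a)$, and $a\in\Delta$ for every norm. Otherwise $[-u,0_n]$ misses $C(a)$, and $[0_n,u]$ misses $E(a)$. So a small closed Euclidean neighborhood of $[-u,u]$ misses the compact set $E(a)$. Taking it as the dual unit ball, we get $s(a)\le1<h(a)$. □

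Call $D\subset T$ *dependent* at $a$ if the indexed family $(a_t)_{t\in D}$ is linearly dependent.

**Lemma 1** *Let $D\in\mathcal D_a^0$.*

(i) *If $D$ is not dependent, then $C_D(a)\subset E(a)$.*

(ii) *If $D$ is dependent, there are matrices $\tilde a$ arbitrarily close to $a$ with $Z(\tilde a)\not\subset E(\tilde a)$.*

(iii) *If $D$ is dependent and $m\ge n$, then $D$ is contained in a member of $\mathcal D_a^0$ with at least $n$ elements.*

*Proof* Let $d$ be a vector associated with $D$ in the definition of $\mathcal D_a^0$.

(i) Take $x$ with $a_t'x=1$ for $t\in D$. For large $\theta$, the vector $x+\theta d$ shows that $D\in\mathcal D_a$.

(ii) Take $\nu\ne0_m$, supported in $D$, with $a\nu=0_n$. Multiply one column with $\nu_t\ne0$ by a factor close to 1, and divide $\nu_t$ by that factor. After changing the sign of $\nu$ if necessary, we obtain $\tilde a$ with $D\in\mathcal D^0_{\tilde a}$, $\tilde a\nu=0_n$ and $\|\nu^+\|_1>\|\nu^-\|_1$. Then

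$$u:=\tilde a\nu^+/\|\nu^+\|_1=\tilde a\nu^-/\|\nu^+\|_1\in Z(\tilde a).$$

If $\nu^-=0_m$, then $u=0_n$. Otherwise $\mu u\in C(\tilde a)$ for $\mu=\|\nu^+\|_1/\|\nu^-\|_1>1$. In both cases $u\notin E(\tilde a)$.

(iii) We may assume that $D$ is maximal in $\mathcal D_a^0$. Suppose that $|D|<n$, and pick $t_0\in T\setminus D$. The family $(a_t)_{t\in D}$ has rank at most $n-2$, so some $w\ne0_n$ is orthogonal to it and to $a_{t_0}$. As $a_{t_0}'d<0$, the segment $[d,w]$ avoids the origin. Its first point at which an index outside $D$ becomes active defines a larger member of $\mathcal D_a^0$, a contradiction. □

## 4 Radii

### 4.1 An exact formula

We decompose $\Delta$ into convex cones and dualize. For a linear subspace $V\subset\mathbb R^m$, let

$$\mathcal J(V):=\big\{\{t\mid v_t=1\}\ \big|\ v\in V,\ \max\nolimits_t v_t=1\big\}.$$

Let $\Omega$ be the set of tuples $\omega=(d,\lambda,V,(x_J)_{J\in\mathcal J(V)})$ in which $d\in\mathbb R^n$ is a unit vector, $\lambda$ lies in the unit simplex of $\mathbb R^m$, $V$ is a subspace of $\mathbb R^m$, and $\|x_J\|<1$. With $\delta_1,\dots,\delta_m$ the canonical basis of $\mathbb R^m$, let $Y_\omega\subset\mathbb R^{n\times m}$ be the convex cone generated by

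$$z\nu'\ \ (z\in\mathbb R^n,\ \nu\in V^\perp),\qquad d\delta_t'\ \ (t\in T),\qquad -d\lambda',$$

$$w\lambda'-x_J\delta_t'\ \ (\|w\|\le1,\ t\in J\in\mathcal J(V)).$$

These objects depend only on $n$, $m$ and the norm.

**Theorem 3** *For every $\bar a$ and every norm,*

$$\operatorname{rad}_{\rm cont}(\bar a)=\inf_{\omega\in\Omega}\ \sup\Big\{\sum_{t\in T}\bar a_t'y_t\ \Big|\ y\in Y_\omega,\ \sum_{t\in T}\|y_t\|\le1\Big\}.\tag{4}$$

*Restricting the infimum to tuples with all $x_J=0_n$ gives $\operatorname{rad}_{\rm rob}(\bar a)$.*

*Proof* The norm $\sum_t\|y_t\|$ is dual to $\|a\|$. By minimum norm duality, the supremum in (4) is the distance from $\bar a$ to the negative polar cone $Y_\omega^\circ$. This cone consists of the matrices $a$ such that

$$a'\mathbb R^n\subset V,\qquad a_t'd\le0\le(a\lambda)'d\ \ (t\in T),\qquad \|a\lambda\|_*\le a_t'x_J\ \ (t\in J\in\mathcal J(V)).$$

By (2), it suffices to prove that $\Delta=\bigcup_\omega Y_\omega^\circ$.

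Let $a\in Y_\omega^\circ$. Then $a\lambda\in Z(a)$, and $\mathcal D_a\setminus\{\emptyset\}=\mathcal J(a'\mathbb R^n)\subset\mathcal J(V)$. If $a\lambda=0_n$, then $s(a)=0<h(a)$. Otherwise, each $u\in E(a)$ lies in $C_J(a)$ for some $J\in\mathcal J(V)$, and so

$$0<\|a\lambda\|_*\le u'x_J<\|u\|_*.$$

By compactness, $s(a)<h(a)$.

Conversely, let $a\in\Delta$. Write a point of $Z(a)$ of least norm as $a\lambda$, let $d$ be an associated unit vector, and put $V:=a'\mathbb R^n$. For $J\in\mathcal J(V)$, separation provides a unit vector $x$ with $a_t'x\ge h_J(a)\ge h(a)$ for all $t\in J$. With $x_J:=(s(a)/h(a))x$, we obtain $a\in Y_\omega^\circ$.

If $0_n\in Z(a)$, this construction gives $x_J=0_n$ for all $J$. Conversely, if all $x_J$ vanish and $a\in Y_\omega^\circ$, then $a\lambda=0_n$, and so $0_n\in Z(a)$. (When $\mathcal J(V)=\emptyset$, we have $V=\{0_m\}$ and $a=0$.) The last assertion now follows from Theorem 1(iv). □

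### 4.2 Finite formulae

For $D\subset T$, define

$$\eta_D:=d_*\Big(0_n,\ \operatorname{bd}\operatorname{conv}\big(\{\bar a_t,\ t\in T\}\cup\{-\bar a_t,\ t\in D\}\big)\Big).$$

In this notation, (1) says that $\operatorname{rad}_{\rm rob}(\bar a)=\eta_\emptyset$. For $D\ne\emptyset$ the polytope above contains the origin, so $\eta_D$ is the minimum of its support function on the unit sphere:

$$\eta_D=\min_{\|d\|=1}\max\Big\{\max_{t\in T}\bar a_t'd,\ \max_{t\in D}|\bar a_t'd|\Big\}.$$

For $\|d\|=1$, the dual distances from $\bar a_t$ to $\{u\mid u'd\le0\}$ and to $\{u\mid u'd=0\}$ are $[\bar a_t'd]_+$ and $|\bar a_t'd|$. Therefore

$$\eta_D=\min\{\|a-\bar a\|\mid D\text{ is contained in a member of }\mathcal D_a^0\}\qquad(D\neq\emptyset).\tag{5}$$

**Theorem 4** *For every $\bar a$ and every norm,*

$$\operatorname{rad}_{\rm intr}(\bar a)=\begin{cases}\min_{|D|=n}\eta_D,&\text{if }m\ge n,\\[2pt] \min_{\|\nu\|_1=1}\|\bar a\nu\|_*,&\text{if }m<n.\end{cases}$$

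*Proof* By Proposition 1 and Lemma 1(i)–(ii), the radius is the distance to the set $\Sigma$ of matrices $a$ for which $\mathcal D_a^0$ has a dependent member.

Let $m\ge n$. Any $n$ vectors in a hyperplane through the origin are dependent. Together with Lemma 1(iii), this shows that $a\in\Sigma$ exactly when some member of $\mathcal D_a^0$ has at least $n$ elements. Now apply (5).

If $m<n$, then $T\in\mathcal D_a^0$ for every $a$, so $\Sigma$ consists of the matrices with dependent columns. If $a\nu=0_n$ and $\|\nu\|_1=1$, then $\|\bar a\nu\|_*\le\|a-\bar a\|$. For given $\nu$, equality is attained by $a_t:=\bar a_t-\operatorname{sign}(\nu_t)\,\bar a\nu$. □

Clearly $\operatorname{rad}_{\rm intr}\le\operatorname{rad}_{\rm cont}$. Theorem 2 allows us to sharpen this bound.

**Theorem 5** *Let $m\ge n$ and $\bar a\ne0$, and put $\gamma_D:=\frac12\big(h_D(\bar a)-h(\bar a)\big)$. Then*

$$\operatorname{rad}_{\rm cont}(\bar a)\ge\min_{|D|=n}\max\{\eta_D,\gamma_D\}.\tag{6}$$

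*Equality holds if the minimum is attained at some $D$ with $\eta_D+\gamma_D<0$. It also holds if $0_n\in C(\bar a)$, in which case the three radii coincide.*

*Proof* Write $R:=\operatorname{rad}_{\rm cont}(\bar a)$. Choose $a^k\in\Delta$ converging to some $a^*$ with $\|a^*-\bar a\|=R$, and take the constant sequence if $a^*\in\Delta$. We have

$$\min\{h(a^*),s(a^*)\}\le h(\bar a)+R.$$

This is trivial for $R=0$. For $R>0$ it follows from Theorems 1(iii) and 2, on approaching $a^*$ from inside the ball. If $a^*\in\Delta$, the left-hand side is $s(a^*)$. Otherwise it equals $h(a^*)=\lim_k h(a^k)$, and $s(a^k)<h(a^k)$. In both cases, $\limsup_k s(a^k)\le h(\bar a)+R$.

Let $u^k\in Z(a^k)$ have least norm, so that $u^k\notin E(a^k)$. By Lemma 1(i) and (iii), $u^k\in C_{D_k}(a^k)$ for some $D_k\in\mathcal D^0_{a^k}$ with $|D_k|\ge n$. Carathéodory's theorem in a hyperplane yields $D\subset D_k$ with $|D|=n$ and $u^k\in C_D(a^k)$. Along a subsequence, $D$ is constant. Then (5) gives $\eta_D\le R$, while

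$$h_D(\bar a)\le\limsup_k\big(s(a^k)+\|a^k-\bar a\|\big)\le h(\bar a)+2R.$$

This proves (6).

Suppose that a minimizing $D$ satisfies $\eta_D+\gamma_D<0$, so that the minimum is $\eta_D$. Let $a$ attain (5). If $\eta_D<R$, then Theorem 2 gives

$$s(a)\le h_D(a)\le h_D(\bar a)+\eta_D<h(\bar a)-\eta_D\le h(a),$$

which contradicts (2).

Finally, let $0_n\in C(\bar a)$. If $\|a-\bar a\|<\eta_\emptyset$, then $\max_t a_t'd>0$ for all unit vectors $d$, and so $Z(a)=\emptyset$. Hence $\operatorname{rad}_{\rm intr}(\bar a)\ge\eta_\emptyset$. The conclusion follows from Theorem 4, (6) and (3). □

**Example 1** In [4, Example 4] the norm is Euclidean and the columns are $(1,2)'$, $(1,4)'$, $(6,5)'$. Here $\eta_{\{1,2\}}=1/\sqrt{10}$, the other two pairs have $\eta_D\ge1/\sqrt2$, and $\gamma_{\{1,2\}}=(\sqrt5-\sqrt{17})/2<-1/\sqrt{10}$. So Theorem 5 recovers the value $\operatorname{rad}_{\rm cont}(\bar a)=1/\sqrt{10}$ found there.

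## 5 On the values of the radius

Outside the equality cases of Theorem 5, creating a jump may require pushing several faces of $E(a)$ away from the origin at once. A column shared by two faces must then divide its displacement between them. We now exploit this competition.

### 5.1 The supremum norm

In this subsection $\|\cdot\|=\|\cdot\|_\infty$, so that $\|\cdot\|_*=\|\cdot\|_1$. The first lemma reduces the computation of certain radii to a covering problem for the canonical basis vectors $e_i$.

**Lemma 2** *Let $n\ge2$, $0<r\le0.01$ and $0.9\le\rho\le1.1$. Let the columns of $\bar a$ be*

$$v_{kl}:=\tfrac34e_k-\tfrac12e_l\quad(\text{all }k\ne l),\qquad q:=\tfrac45(\rho+r)v_{12},$$

*together with finitely many* core *columns $c$, each with $\|c^+\|_1\ge0.9$ and $\|c^-\|_1\le0.25$. Assume the following.*

(a) *The core columns can be moved by at most $r$ each so that the convex hull of the moved columns and $0_n$ contains $\rho e_1,\dots,\rho e_n$.*

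(b) *Whenever $\|a-\bar a\|\le r$, there are $i$ and $x$ with $e_i'x=1$ and $a_t'x\le\rho$ for all $t$.*

*Then $\operatorname{rad}_{\rm cont}(\bar a)=r$.*

*Proof* Let $\|a-\bar a\|\le r$. Consider any $d$ with $\|d\|_\infty=1$ and $a_t'd\le0$ for all $t$. Then $\bar a_t'd\le r$, so $3d_k-2d_l\le0.04$ for all $k\ne l$. Thus no coordinate of $d$ equals $1$, some coordinate equals $-1$, and

$$-1\le d_k\le-0.65\quad\text{for all }k.$$

By Farkas' lemma, every $e_i$ lies in $\operatorname{cone}\{a_t,\ t\in T\}$. Assumption (b) and Remark 1 give $h(a)\le\rho$.

For the same $d$, let $t$ satisfy $a_t'd=0$, so that $\bar a_t'd\ge-r$. A core column has $c'd\le-0.65\cdot0.9+0.25<-r$. Hence $\bar a_t=\theta v_{kl}$ for some $k\neq l$ and $\theta\ge0.72$, and then $3d_k-2d_l\ge-0.06$. This forces $d_k>-0.8>d_l$.

Define $w_i:=1$ if $d_i>-0.8$, and $w_i:=-1$ otherwise. For every such $t$ we get $w'\bar a_t=\|\bar a_t\|_1\ge\rho+r$, and so $w'a_t\ge\rho$. Therefore all convex combinations of these $a_t$ have norm at least $\rho$. Since $d$ was arbitrary, $s(a)\ge\rho\ge h(a)$, and $a\notin\Delta$.

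For the opposite inequality, fix a small $\varepsilon>0$. Let $a$ be obtained by moving the core columns as in (a), keeping the $v_{kl}$, and replacing $q$ with $\tilde q:=\frac45(\rho-\varepsilon)v_{12}$. Then $\|a-\bar a\|=r+\varepsilon$. All columns of $a$ lie in the convex cone

$$K:=\Big\{u\ \Big|\ \|u\|_1\le5\sum_i u_i\Big\}=\{u\mid3\|u^-\|_1\le2\|u^+\|_1\}.$$

The vector $(-2,-3,\dots,-3)'$ is nonpositive on $K$ and orthogonal to $\tilde q$. Hence $s(a)\le\rho-\varepsilon$.

Now let $u\in E(a)$, and take $x$ with $a_t'x\le1=u'x$ for all $t$. By (a), $e_i'x\le1/\rho$ for all $i$. Put $\mu_{kl}:=2u_k^+u_l^-/\|u^+\|_1$. Since $u\in K\setminus\{0_n\}$,

$$y:=u-\sum\mu_{kl}v_{kl}=\Big(1-\frac{3\|u^-\|_1}{2\|u^+\|_1}\Big)u^+\ge0,\qquad\frac54\sum\mu_{kl}+\|y\|_1=\|u\|_1.$$

It follows that $1=u'x\le\sum\mu_{kl}+\|y\|_1/\rho\le\|u\|_1/\rho$. Thus $h(a)\ge\rho$, and $a\in\Delta$. □

The second lemma rewrites a polynomial equation as a recursion that can be realized geometrically.

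**Lemma 3** *Let $r$ be a real algebraic number of degree $N$. There are $B_1,\dots,B_N\in\mathbb Q$ and rational polynomials $p,A_1,\dots,A_N$, with $p(r)=0$ and $A_j(r)>30$, having the following property. For $\xi$ close to $r$ and $\tau:=r-\xi$, the equations*

$$y_0=\tau+p(\xi),\qquad y_j=y_{j-1}+3\tau+2\tau\big(A_j(\xi)+B_jy_j\big),\quad j=1,\dots,N,\tag{7}$$

*have a unique solution. It satisfies $y_N=0$, and all $y_j\to0$ as $\xi\to r$.*

*Proof* Let $p$ be a rational multiple of the minimal polynomial of $r$ whose derivative at $r$ is positive. Write

$$Q(X):=p(r+X)/X=\sum_{i=0}^{N-1}g_iX^i.$$

Then $g_0>0$. Each $g_i=p^{(i+1)}(r)/(i+1)!$ is nonzero, because $p^{(i+1)}$ is a nonzero rational polynomial of degree less than $N$.

For distinct nonzero rationals $\theta_1,\dots,\theta_N$, put $\Phi_j(X):=\prod_{i<j}(1-X/\theta_i)$ for $j=1,\dots,N+1$. Since $\Phi_j$ has degree $j-1$, there are rational polynomials $G_j$ such that

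$$p(\xi+X)=p(\xi)+X\sum_{j=1}^N G_j(\xi)\Phi_j(X).\tag{8}$$

Newton's interpolation formula gives $G_j(r)=Q[\theta_1,\dots,\theta_j]\prod_{i<j}(-\theta_i)$. The divided difference $Q[\theta_1,\dots,\theta_j]$ tends to $g_{j-1}$ as the nodes tend to zero. Choose small nodes such that $-\theta_i$ has the sign of $g_{i-1}g_i$ for $i<N$. Then all $G_j(r)$ are positive. After multiplying $p$ by a large integer, $G_j(r)>64$.

Set $B_j:=1/(2\theta_j)$, $A_1:=(G_1-4)/2$, and $A_j:=(G_j-3)/2$ for $j\ge2$. The recursion becomes

$$(1-\tau/\theta_j)\,y_j=y_{j-1}+\tau\big(3+2A_j(\xi)\big).$$

This gives existence and uniqueness for small $\tau$, as well as $y_j\to0$. Multiplying by $\Phi_j(\tau)$, summing over $j$ and using (8), we obtain

$$\Phi_{N+1}(\tau)\,y_N=p(\xi)+\tau\sum_{j=1}^NG_j(\xi)\Phi_j(\tau)=p(r)=0.\qquad\square$$

**Theorem 6** *A number $\alpha>0$ equals $\operatorname{rad}_{\rm cont}(\bar a)$, for the supremum norm and some rational matrix $\bar a$ of some size, if and only if $\alpha$ is algebraic. If $\alpha$ has degree $N$, one can take $n=2N+3$.*

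*Proof* By (2), the set $\Delta$ is defined by a first-order formula over the reals with rational coefficients. For rational $\bar a$, so is the number $d(\bar a,\Delta)$. By the Tarski–Seidenberg theorem [2], it is algebraic.

Conversely, by homogeneity it suffices to realize a rational multiple $r\in(0,0.01]$ of $\alpha$. Apply Lemma 3, take $\xi$ *rational*, and put

$$\rho:=1-\tau,\qquad M_j:=A_j(\xi)+B_jy_j.$$

Note that $\rho+r=1+\xi$ is rational. All limits below refer to $\xi\to r$, and $\xi$ is taken close enough to $r$ for the finitely many estimates that follow. In particular, $M_j>30$ and $0.9\le\rho\le1.1$.

*Step 1: the system.* Write the canonical basis of $\mathbb R^{2N+3}$ as $e_0,\dots,e_{N+1},f_0,\dots,f_N$. Define

$$c_j^*:=(1+\tau-y_j)e_j+(1+y_j)e_{j+1}+f_j,\qquad j=0,\dots,N.$$

These will be the displaced positions of the rational vectors

$$\begin{aligned}c_0&:=c_0^*-re_1=(1-p(\xi))e_0+(1-\xi+p(\xi))e_1+f_0,\\ c_j&:=(1-\xi/2)(e_j+e_{j+1})+f_j\qquad(0<j<N),\\ c_N&:=c_N^*-re_N=(1-\xi)e_N+e_{N+1}+f_N.\end{aligned}$$

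The last line uses $y_N=0$. For $0<j<N$,

$$c_j^*-c_j=(\xi/2+\tau-y_j)e_j+(\xi/2+y_j)e_{j+1},\tag{9}$$

and the two coefficients are positive with sum $r$. Thus $\|c_j^*-c_j\|_1=r$ for all $j$.

For $j=1,\dots,N$, introduce the rational vectors

$$\phi_j:=B_je_{j+1}+(A_j(\xi)-B_j)f_j,\qquad\psi_j:=f_j-f_{j-1}.$$

They satisfy

$$\phi_j'c_{j-1}^*=0,\qquad\phi_j'c_j^*=M_j,\qquad\psi_j'c_{j-1}^*=-1,\qquad\psi_j'c_j^*=1.\tag{10}$$

Consider the rational polytope

$$P_j:=\{\pi\mid e_j'\pi=\psi_j'\pi=0,\ \ \phi_j'\pi=-1,\ \ \|\pi\|_1\le1/4\},$$

which Step 2 shows to be nonempty. The vectors $(1-\xi)e_j+\pi$, with $\pi$ a vertex of $P_j$, are called the *anchors* of $j$.

Let $\bar a$ be the matrix of Lemma 2 whose core columns are $c_0,\dots,c_N$, all anchors, and $2e_0,2e_{N+1},2f_0,\dots,2f_N$. It is rational, and the core columns satisfy the required bounds. It remains to check (a) and (b).

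*Step 2: condition* (a). Move each $c_j$ to $c_j^*$, add $re_j$ to the anchors of $j$, and keep the other core columns. Only the points $\rho e_j$ with $1\le j\le N$ need attention. By (7), the $e_j$-coordinate of $c_{j-1}^*+c_j^*$ is

$$2+\tau+y_{j-1}-y_j=2\rho-2\tau M_j.$$

Define $\pi_j$ by

$$c_{j-1}^*+c_j^*=(2\rho-2\tau M_j)e_j-M_j\pi_j.$$

Then $e_j'\pi_j=0$ and $\|\pi_j\|_1\le5/M_j<1/4$. Together with (10), this gives $\pi_j\in P_j$. Hence $(1+\tau)e_j+\pi_j$ is a convex combination of moved anchors, and

$$c_{j-1}^*+c_j^*+M_j\big((1+\tau)e_j+\pi_j\big)=(2+M_j)\,\rho e_j.$$

Division by $2+M_j$ proves (a).

*Step 3: condition* (b). For $j=1,\dots,N$, let

$$x_j:=e_j+2\tau\phi_j+(\tau+y_{j-1})\psi_j.$$

Then $e_j'x_j=1$ and $x_j\to e_j$, so $\|x_j\|_\infty=1$. By (7) and (10),

$$x_j'c_{j-1}^*=x_j'c_j^*=\rho.\tag{11}$$

Given $a$ with $\|a-\bar a\|\le r$, say that column $t$ *crosses* $j$ if $a_t'x_j>\rho$. This requires $\bar a_t'x_j>\rho-r$. We must find an index $j$ that no column crosses.

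Apart from $c_{j-1}$, $c_j$ and the anchors of $j$, every nominal column has $e_j$-coordinate at most $3/4$ and norm at most 4. Since $x_j\to e_j$ and $\rho\to1$, none of these columns crosses $j$. Every anchor $c$ of $j$ satisfies $c'x_j=1-\xi-2\tau=\rho-r$, so it does not cross $j$. By (11), also $c_0'x_1=c_N'x_N=\rho-r$. Consequently, only the columns coming from $c_j$ with $0<j<N$ can cross any index, and such a column can cross only $j$ or $j+1$.

It cannot cross both. To see this, put $\chi:=1-2\tau B_j>0$ and $w:=x_j+\chi x_{j+1}$. Then $e_j'w=e_{j+1}'w=1$ and $w\to e_j+e_{j+1}$, so $\|w\|_\infty=1$. By (9) and (11), every $u$ with $\|u-c_j\|_1\le r$ satisfies

$$u'x_j+\chi\,u'x_{j+1}\le c_j'w+r=(c_j^*)'w=(1+\chi)\rho.$$

So at most $N-1$ of the $N$ indices are crossed, which proves (b). Lemma 2 now gives $\operatorname{rad}_{\rm cont}(\bar a)=r$. □

### 5.2 The Euclidean plane

The same counting argument works for a small Euclidean system.

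**Theorem 7** *Let $\mathbb R^2$ carry the Euclidean norm, and let*

$$\bar a=\begin{pmatrix}26&13&7&2&-2&-7\\0&0&9&11&11&9\end{pmatrix}.$$

*Then $\operatorname{rad}_{\rm cont}(\bar a)=1+z^2$, where $z$ is the root in $(0.15,0.16)$ of*

$$g(X)=X^5-X^4-20X^3+14X^2+104X-16.$$

*This radius has degree 5 and is not expressible by radicals over $\mathbb Q$.*

*Proof* The polynomial $g$ is increasing and changes sign on the stated interval. Put

$$r:=1+z^2,\qquad\rho:=13-r,\qquad\beta:=2+2z,\qquad\theta:=\beta/\rho\in(0.192,0.194).$$

Consider the unit vectors $w(\zeta):=(2\zeta,1-\zeta^2)'/(1+\zeta^2)$, and let

$$x_1:=w(\theta),\qquad x_2:=w(0),\qquad x_3:=w(-\theta).$$

Then $x_1\in(0.37,0.38)\times(0.92,0.93)$. Expanding in $z$ gives

$$14\beta\rho+9(\rho^2-\beta^2)-(\rho-r)(\rho^2+\beta^2)=\beta\,g(z)=0,$$

that is, $\bar a_3'x_1=\rho-r$. Therefore $a_3^*:=\bar a_3+rx_1$ and $a_4^*:=\bar a_4+rw(z)=(\beta,\rho)'$ satisfy

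$$x_1'a_3^*=x_1'a_4^*=x_2'a_4^*=\rho.\tag{12}$$

Let $a_5^*$ and $a_6^*$ be the reflections of $a_4^*$ and $a_3^*$ in the vertical axis.

*Lower bound.* Let $\|a-\bar a\|\le r$. The nominal polar angles are, to one decimal,

$$0^\circ,\quad0^\circ,\quad52.1^\circ,\quad79.7^\circ,\quad100.3^\circ,\quad127.9^\circ.$$

Each changes by at most $\arcsin(1.03/11)<6^\circ$. Thus the cone generated by the $a_t$ is pointed and contains $x_1,x_2,x_3$, whose angles lie in $(67^\circ,113^\circ)$. Moreover, $a_6\in E(a)$ and $Z(a)\subset\{a_6\}\cup[a_1,a_2]$. Points of $[a_1,a_2]$ have first coordinate at least $\rho$, so $s(a)\ge\min\{h(a),\rho\}$.

We have $\bar a_3'x_1=\bar a_6'x_3=\rho-r$. All other products $\bar a_t'x_j$ are below $10<\rho-r$, except for $(t,j)=(4,1),(4,2),(5,2),(5,3)$. So $a_t'x_j>\rho$ is possible only for these four pairs.

Since $0<z<\theta$, the vector $w(z)$ is a positive combination of $x_1$ and $x_2$. As $w(z)'a_4\le w(z)'a_4^*$, (12) shows that $a_4'x_1$ and $a_4'x_2$ cannot both exceed $\rho$. The symmetric statement holds for $a_5$. Hence some $j$ satisfies $a_t'x_j\le\rho$ for all $t$. By Remark 1, $h(a)\le\rho$. So $s(a)\ge h(a)$, and $a\notin\Delta$.

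*Upper bound.* For small $\varepsilon>0$, take $a_1:=\bar a_1$, $a_2:=(\rho-\varepsilon,0)'$, and $a_t:=a_t^*$ for $t\ge3$. Then $\|a-\bar a\|=r+\varepsilon$ and $a_2\in Z(a)$.

The polygonal line through $a_1,a_3,a_4,a_5,a_6$ lies in $C(a)$ and meets every ray of the cone generated by the columns. By (12) and symmetry, its last three segments lie on tangents to the circle of radius $\rho$ about the origin. On the first segment the norm is at least $\|a_3\|\ge\rho$, because $a_3'(a_1-a_3)>182-155>0$. Thus $h(a)\ge\rho>s(a)$, and $a\in\Delta$.

*The Galois group.* Modulo 3, $g$ has no root. Its remainders on division by the three monic irreducible quadratics $X^2+1$, $X^2+X-1$, $X^2-X-1$ are $-X-1$, $X+1$, $-X$. So $g$ is irreducible modulo 3, and hence over $\mathbb Q$. Modulo 5,

$$g\equiv(X^2-X+2)(X^3-2X+2),$$

and neither factor has a root. By Dedekind's theorem, the Galois group contains a 5-cycle and an element of cycle type $(2,3)$, whose cube is a transposition. It is therefore $S_5$, which is not solvable. Finally, $z$ has odd degree, so $\mathbb Q(1+z^2)=\mathbb Q(z)$. □

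For this system, $\operatorname{rad}_{\rm intr}(\bar a)=0$ and $\operatorname{rad}_{\rm rob}(\bar a)=117/\sqrt{481}$, so the three radii are distinct. We now specify the formulae excluded by Theorems 6 and 7.

**Definition 2** An *elementary formula* computes a number from the entries of $\bar a$ and rational constants in finitely many steps. Each step is an arithmetic operation, a real radical, a comparison, or the feasibility test or optimal value of a linear or convex quadratic program whose data have already been computed.

The number of steps is not restricted, so maxima and minima over families of subsets of $T$ are allowed. For the Euclidean and supremum norms, the formulae for $\mathcal S$ and its upper limit in Theorem 1 are elementary. So are (1), the formula of Theorem 4, and the bound (6).

**Corollary 1** *No elementary formula gives $\operatorname{rad}_{\rm cont}$ for all systems in the Euclidean plane, or for all systems in $\mathbb R^{13}$ with the supremum norm.*

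*Proof* Let $F$ be the field of real numbers expressible by radicals over $\mathbb Q$, with complex intermediate values allowed. A linear or convex quadratic program with finite optimal value has a Karush–Kuhn–Tucker pair. Once the active set is fixed, the optimality conditions form a linear system of equations and inequalities. If the data lie in $F$, this system has a solution over $F$, and so the optimal value lies in $F$.

Hence an elementary formula maps rational data into $F$. The radius in Theorem 7 is not in $F$. By Theorem 6 with $N=5$, it is also the radius of a rational system in $\mathbb R^{13}$ with the supremum norm. □

## 6 Conclusions and further research

For $m\ge n$ and $\bar a\ne0$, the radii are related as follows, the last equality being the theorem of [4]:

$$\operatorname{rad}_{\rm intr}(\bar a)=\min_{|D|=n}\eta_D\ \le\ \min_{|D|=n}\max\{\eta_D,\gamma_D\}\ \le\ \underbrace{\operatorname{rad}_{\rm cont}(\bar a)}_{\text{given by (4)}}\ \le\ \operatorname{rad}_{\rm rob}(\bar a)=\eta_\emptyset.$$

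We end with some comments and questions.

- By Theorem 2, $\operatorname{rad}_{\rm cont}(\bar a)$ is the radius of the largest open ball about $\bar a$ on which $1/\mathcal S$ is finite and 1-Lipschitz. The lower bounds above make this estimate usable from the nominal data.
- For the Euclidean and supremum norms, every other term in the chain is elementary, whereas (4) cannot in general be reduced to an elementary formula. Corollary 1 concerns the class in Definition 2 only, and does not exclude other variational expressions.
- In Theorem 6 the dimension grows with the degree. We do not know which numbers occur in a fixed dimension, nor whether every positive algebraic number occurs for the Euclidean norm.
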